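\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cw}{\operatorname{cw}}
\newcommand{\pb}{\bar p}
\newcommand{\zb}{\bar z}
\newcommand{\N}{\mathcal N}
\newcommand{\Ku}{K_{\mathrm{uni}}}
\newcommand{\Kd}{K_{\mathrm{dec}}}
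\newcommand{\Ki}{K_{\mathrm{imp}}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\amax}{\alpha_{\max}}

\title{Pooled Backstops and Network Width:\\ How Much Liquidity Rules Out a Payment Freeze}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\itshape
Cash lent to one bank during a payment freeze can be lent to another once the first bank's receipts recover. We study how large such a pooled backstop must be in the strategic repayment model of El Kaissi (2026a). For every network and every cash position that supports full payment, the capacity needed to select full payment by iterated elimination equals a minimax of the aggregate cash gap along increasing payment paths. The formula is exact when banks take advances as given. It holds within a factor of two when an advance cannot depend on the recipient's own payment.

We then consider connected networks in which a complete freeze can coexist with full payment, each bank's interbank claims equal its interbank obligations, and reserve sensitivity is common. There the capacity that makes full payment unique at every cash position supporting it is determined, within a factor of eight, by the cutwidth of an explicit graph. With reciprocal obligations we also determine the trade-off between capacity and the number of loans, within a factor of sixteen. At the same bank-level totals, a reciprocal ring needs bounded pooled capacity, while bank-specific commitments on the ring and every backstop on the complete network need capacity proportional to the number of banks.
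\end{quote}
\begin{quote}\small
\textit{(JEL C72, D85, E42, E58, G21)}\\
\textit{Keywords:} financial networks; lender of last resort; strategic repayment; unique implementation; cutwidth.
\end{quote}

\section{Introduction}

A lender of last resort need not support every bank at once. A bank that hoards cash because its debtors are late stops needing help when they pay, and the same cash can then serve another bank. We ask how much liquidity rules out every payment freeze when the lender can move it in this way.

The setting is the model of \citet{EKa}, in which missed receipts both drain cash and raise desired reserves. That paper shows that a freeze can coexist with full settlement and computes, in examples, the injections that remove it. It also observes that a facility which is never drawn must still have credible capacity. \citet{EKb} minimises that capacity when each bank has its own cap and the provider reserves the sum of the caps. We impose a single cap on total advances outstanding. This changes how the requirement grows with the size of the system.

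Our first result holds for every network and every cash position at which full payment is an equilibrium. Each payment profile has a cash gap: the least total advance under which banks are willing to pay at least that profile. The capacity needed to select full payment by iterated elimination equals the highest gap met on the best increasing path from zero to full payment (Theorem~\ref{thm:exact}). Banks take their advances as given in this formula. Making each advance independent of the recipient's own payment at most doubles the capacity.

Our main result evaluates this barrier from the wiring. It concerns strongly connected networks in which a complete freeze can coexist with full payment, and a guarantee that must cover every cash position consistent with full settlement. A stopped random walk along payment links defines a weighted graph. Let $\Omega$ be its cutwidth, in the variant defined in Section~\ref{sec:width}. Suppose each bank's interbank claims equal its interbank obligations and reserve sensitivity $\nu$ is common. Then the capacity needed for uniqueness satisfies
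\[
\tfrac12(1+\nu)\,\Omega\ \le\ \Ku\ \le\ 4(1+\nu)\,\Omega .
\]
The constants do not depend on the number of banks, their sizes or the direction of their links, and the constant four is best possible. The lower bound covers every continuous lending rule, monotone or not. Theorem~\ref{thm:width} also allows unbalanced books and unequal sensitivities, at the cost of an explicit factor that can be large.

When bilateral obligations are also reciprocal, a lender who makes $T$ successive loans needs capacity of order $(1+\nu)\Omega+\beta_{\mathrm{tot}}/T$. Here $\beta_{\mathrm{tot}}$ sums, over banks, the lengths of the cash intervals on which the two corner equilibria coexist (Theorem~\ref{thm:rounds}). A one-off injection or a system of bank-specific caps needs at least $\beta_{\mathrm{tot}}/2$ on every reciprocal wiring. Pooling reduces this to a bounded amount on a ring of identical banks of any length. On the complete network with weak feedback it saves almost nothing.

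The model extends \citet{EN}. \citet{JP} study the cheapest bailouts that remove self-fulfilling defaults, and \citet{FPR} show how an unused guarantee can prevent gridlock. Supporting agents in a chosen order is the divide-and-conquer idea of \citet{Segal} and \citet{Winter}. The closest antecedent of our width bound is in epidemic control, where \citet{DOT14,DOT17} and \citet{SKV} relate the budget for curing an undirected graph to its cutwidth. \citet{MS} use a tilted cutwidth to describe the speed of noisy coordination. In those models each node has two states. Here payments are divisible and directed, and cash travels beyond its recipient, so the relevant graph differs from the liability graph.

The proofs borrow three devices: the continuation theorem of \citet{Browder}, the uncrossing argument of \citet{BS}, and the use of the inverse of a monotone path as a progress index, as in \citet{DRW}. The stopped walk is a form of personalised PageRank \citep{ACL}. The two inequalities that tie cash gaps to cuts of this walk, Lemmas~\ref{lem:upper} and~\ref{lem:lower}, are the new technical step.

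\section{The Model}\label{sec:model}

\subsection{Payment links and strategic repayment}

There are $N\ge2$ banks, indexed by $\N$. Bank $i$ owes $L_{ij}\ge0$ to bank $j$, with $L_{ii}=0$. Its total obligation $\pb_i>0$ satisfies $\pb_i\ge\sum_jL_{ij}$, and any remainder is owed to outside creditors. Its claims are $\zb_i=\sum_jL_{ji}$. Each bank pays a fraction $s_i\in[0,1]$ of every obligation early, so bank $i$ misses receipts of
\[
\Delta_i(s)=\sum_jL_{ji}(1-s_j).
\]
Vector inequalities and positive parts are componentwise. We write $|x|=\sum_i|x_i|$, $\supp s=\{i:s_i>0\}$ and $\clip(x)=\min\{1,\max\{0,x\}\}$. The indicator vector of a set $S$ is $\one_S$, and $\one=\one_\N$.

Bank $i$ has opening cash $e_i$ and desired reserves $h_i+\nu_i\Delta_i(s)$, with $h_i,\nu_i\ge0$. It pays what it holds above this target, up to its obligation. \citet{EKa} derives this rule from optimal insurance against an interim funding need. Put
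\[
a_i=1+\nu_i,\qquad b_i=e_i+\zb_i-\pb_i-h_i .
\]
The \emph{spare cash} $b_i$ is the bank's surplus over its reserve target at full settlement. We assume $b\ge0$ throughout, which is exactly the condition for full payment to be an equilibrium.

An advance $t_i\ge0$ adds to opening cash for the settlement window. It bears no interest and we abstract from the lender's credit risk. The best response becomes
\begin{equation}\label{eq:BR}
B_i(s,t)=\clip\Bigl(1+\frac{b_i+t_i-a_i\Delta_i(s)}{\pb_i}\Bigr).
\end{equation}
It is continuous, nondecreasing in $(s,t,b)$ and independent of $s_i$. We use nothing else from the underlying model.

\subsection{Backstops and lending programmes}

\begin{definition}[Backstop]
A \emph{backstop} is a continuous rule $t:[0,1]^N\to\RR_+^N$. Its \emph{size} is $\max_s|t(s)|$. An equilibrium is a solution of $s=B(s,t(s))$. The rule is \emph{impartial} if each $t_i(s)$ is independent of $s_i$. It is \emph{decisive} if the sequence
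\begin{equation}\label{eq:ell}
\ell^0=0,\qquad \ell_i^{k+1}=\min_{\ell^k\le s\le\one}B_i(s,t(s))
\end{equation}
converges to $\one$.
\end{definition}

Under a general rule, a bank takes its advance as given, just as it takes its receipts as given. Under an impartial rule no such convention is needed, since a unilateral deviation leaves the bank's advance unchanged. The sequence \eqref{eq:ell} is nondecreasing and lies below every equilibrium. It describes the iterated elimination of payments that are best responses to no surviving profile. A decisive backstop therefore makes full payment the unique equilibrium.

Let $\Ku(b)$, $\Kd(b)$ and $\Ki(b)$ be the infimal sizes of backstops that, respectively, make full payment unique, are decisive, and are both decisive and impartial. Then $\Ku\le\Kd\le\Ki$.

A lender can also act in rounds and wait for payments to adjust.

\begin{definition}[Lending programme]
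A \emph{programme} starts with no advances at the least equilibrium. Each of its finitely many steps is a \emph{loan}, which weakly raises every advance, or a \emph{recall}, which weakly lowers every advance. After each step, best responses are iterated from the previous equilibrium. They converge monotonically to a new one. The programme \emph{succeeds} if it ends at full payment. Its size is the largest total advance outstanding. Let $K_T(b)$ be the infimal size of a successful programme with at most $T\ge1$ loans.
\end{definition}

Thus $K_1$ is the cost of a one-off injection that can be split freely across banks. Once full payment is reached, all advances can be recalled.

A supervisor who observes full settlement learns only that $b\ge0$. A decisive backstop or successful programme for $b=0$ works for all $b\ge0$, by monotonicity of \eqref{eq:BR}. The case $b=0$ is therefore the test of a guarantee that covers every such cash position. We omit the argument $b$ in that case.

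\subsection{The cash gap}

Define the bank-level and aggregate cash gaps by
\begin{equation}\label{eq:gap}
r_i(s)=a_i\Delta_i(s)-\pb_i(1-s_i)-b_i,\qquad
C(s)=\sum_{i\in\supp s}r_i(s)^+ .
\end{equation}
Equation \eqref{eq:BR} reads $B_i(s,t)=\clip\bigl(s_i+(t_i-r_i(s))/\pb_i\bigr)$. Hence
\begin{equation}\label{eq:support}
s\le B(s,t)\quad\Longleftrightarrow\quad t_i\ge r_i(s)\ \text{ for every }i\in\supp s,
\end{equation}
and $C(s)$ is the least total advance for which $s\le B(s,t)$. Banks that pay nothing need no support. Neither do banks whose debtors all pay. In particular $C(0)=C(\one)=0$.

\section{The Exact Size of a Decisive Backstop}\label{sec:exact}

A \emph{recovery path} is a continuous nondecreasing map $\gamma:[0,1]\to[0,1]^N$ with $\gamma(0)=0$ and $\gamma(1)=\one$. Define the \emph{liquidity barrier}
\begin{equation}\label{eq:barrier}
V(b)=\inf_{\gamma}\ \sup_{0\le\theta\le1}C(\gamma(\theta)),
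\end{equation}
where the infimum is over recovery paths.

\begin{theorem}[Capacity equals the liquidity barrier]\label{thm:exact}
For every network and every $b\ge0$,
\[
\Kd(b)=V(b),\qquad
V(b)\le\Ki(b)\le V(b)+\min\Bigl\{V(b),\ \max_i a_i\zb_i\Bigr\}.
\]
Both upper bounds are approached by rules that satisfy $t_i(s)\le a_i\Delta_i(s)$ and for which \eqref{eq:ell} reaches $\one$ in finitely many steps. These rules lend nothing at full payment.
\end{theorem}

The lender announces a recovery path. At any profile it finds the bank that is furthest behind on that path, and lends slightly more than the path requires at that stage. Every bank then wants to pay at least the amount prescribed for a later stage. The lender never has to fund two distant stages together. In the impartial version, each bank's advance is set by the slowest of the other banks.

Uniqueness is a weaker aim than decisiveness, and a rule could pursue it by making payments nonmonotone in conjectures. It must still connect the two corners.

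\begin{proposition}[A necessary condition for uniqueness]\label{prop:connected}
If a backstop of size $K$ makes full payment the unique equilibrium, then $0$ and $\one$ lie in a connected subset of $\{s:C(s)\le K\}$.
\end{proposition}

Proofs are in Appendix~\ref{app:proofs}.

\section{Network Width and Aggregate Liquidity}\label{sec:width}

\subsection{The propagation graph}

Zero and full payment are both equilibria without advances exactly when $0\le b_i\le\beta_i$ for every bank, where
\[
\beta_i=a_i\zb_i-\pb_i .
\]
This is the coexistence band of \citet{EKa}. We study networks in which it is nonempty.

\begin{assumption}[Latent complete freeze]\label{ass:main}
The directed graph of interbank obligations is strongly connected. Every $\beta_i$ is nonnegative and at least one is positive.
\end{assumption}

Call the network \emph{balanced} if $\sum_jL_{ij}=\zb_i$ for every $i$, and \emph{reciprocal} if $L=L^\top$. Both allow obligations to outside creditors, and reciprocal networks are balanced. Strong connectivity gives a positive vector $\lambda$, unique up to scale, with $\lambda_j\zb_j=\sum_iL_{ji}\lambda_i$ for every $j$. Indeed, $(\lambda_i\zb_i)_i$ is a stationary measure of the chain that moves from $i$ to $j$ with probability $L_{ji}/\zb_i$. In a balanced network we take $\lambda=\one$. Put
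\begin{equation}\label{eq:weights}
\varepsilon_i=\frac{\beta_i}{a_i\zb_i}\in[0,1),\qquad
w_i=\lambda_i\varepsilon_i\zb_i,\qquad
\alpha_i=\frac{a_i}{\lambda_i},
\end{equation}
so that $\alpha_iw_i=\beta_i$. Let $\amin$ and $\amax$ be the smallest and largest $\alpha_i$.

Consider a walk that starts at bank $i$. At each bank $j$ it stops with probability $\varepsilon_j/(1+\varepsilon_j)$. Otherwise it moves to a debtor of $j$, chosen in proportion to the amounts owed. Let $P_{ij}$ be the probability that it stops at $j$. The \emph{propagation graph} has weights
\[
G_{ij}=w_iP_{ij},\qquad G(S,Z)=\sum_{i\in S}\sum_{j\in Z}G_{ij}.
\]
The sets $S$ and $Z$ may overlap. When feedback is weak, the $\varepsilon_j$ are small and the walk links banks that are many payments apart.

\begin{definition}[Width]
The \emph{width} of the network is
\begin{equation}\label{eq:width}
\Omega=\min\ \max_{1\le k\le N}\ G(\{1,\ldots,k\},\{k,\ldots,N\}),
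\end{equation}
where the minimum is over all ways of numbering the banks.
\end{definition}

This is the cutwidth of $G$, with the bank that is changing sides counted on both sides.

\subsection{The width bound}

\begin{theorem}[Width determines capacity]\label{thm:width}
Under Assumption~\ref{ass:main}, for every $b\ge0$,
\begin{equation}\label{eq:law}
\tfrac12\amin\Omega-|b|\ \le\ \Ku(b)\ \le\ \Kd(b)\ \le\ 4\amax\Omega .
\end{equation}
In particular, if the network is balanced, $\nu_i=\nu$ for all $i$ and $b=0$, then $\Ku$ and $\Kd$ both lie between $\frac12(1+\nu)\Omega$ and $4(1+\nu)\Omega$.
\end{theorem}

For the upper bound, the lender restarts banks in the best order. It asks each bank to pay according to the chance that its walk stops at a bank whose turn has not yet come. The lower bound rests on conservation of interbank cash flows and applies to every pattern of partial payments. Proposition~\ref{prop:examples} shows that the constant four cannot be reduced.

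The theorem also says how much spare cash a system needs in total if that cash is mobile. A \emph{reallocation rule} replaces $b$ with a continuous function $x(s)\ge0$ satisfying $|x(s)|\le|b|$. It is a backstop of size at most $|b|$ for the economy with no spare cash, so \eqref{eq:law} gives the following.

\begin{corollary}[Aggregate spare cash]\label{cor:mutual}
Under Assumption~\ref{ass:main}, if $|b|>4\amax\Omega$, some reallocation rule makes full payment unique without outside cash. If $|b|<\frac12\amin\Omega$, every reallocation rule leaves an equilibrium with delayed payments.
\end{corollary}

Width can be compared with a statistic of the liability matrix alone. Let $\cw(L)$ be the minimum over numberings of $\max_k\sum_{i\le k<j}L_{ij}$.

\begin{proposition}[Width and liability cuts]\label{prop:cw}
In a balanced network satisfying Assumption~\ref{ass:main}, $\Omega\le3\cw(L)$. If also $\varepsilon_i\ge\varepsilon>0$ for every bank, then $\Omega\ge\varepsilon\cw(L)/(2+\varepsilon)$.
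\end{proposition}

Among such networks, fix upper bounds on sensitivities, bilateral amounts and the number of counterparties per bank. Recursive removal of separators then gives capacity $O(\log N)$ on trees and $O(\sqrt N)$ on planar networks \citep{LT}. Capacity is of order $N$ if the $\varepsilon_i$ are bounded away from zero and every set of $\lfloor N/2\rfloor$ banks owes the rest an amount of order $N$.

The matrix $G$ requires one matrix inversion. A numbering within a factor $O(\log^2N)$ of the optimum in \eqref{eq:width} can then be found in polynomial time by applying the cutwidth approximation of \citet{LR} to $G+G^\top$. The appendix gives the comparison between the two objectives.

\subsection{Capacity and the number of loans}

\begin{theorem}[The trade-off between size and rounds]\label{thm:rounds}
Suppose Assumption~\ref{ass:main} holds and $b=0$.
\begin{enumerate}[label=(\roman*)]
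\item For every $T\ge1$, $\ \frac12\amin\Omega\le K_T\le4\amax(\Omega+|w|/T)$.
\item If the network is reciprocal, then $K_T\ge\amin|w|/(2T)$, and hence
\[
\tfrac14\amin\Bigl(\Omega+\frac{|w|}{T}\Bigr)\ \le\ K_T\ \le\ 4\amax\Bigl(\Omega+\frac{|w|}{T}\Bigr).
\]
\item $K_1\le\sum_i\beta_i$, and every backstop that makes full payment unique has $\sum_i\max_st_i(s)\ge K_1$.
\end{enumerate}
\end{theorem}

Take a reciprocal network with common sensitivity, so that $(1+\nu)|w|=\sum_i\beta_i=\beta_{\mathrm{tot}}$. The cheapest one-off injection costs between $\beta_{\mathrm{tot}}/2$ and $\beta_{\mathrm{tot}}$, whatever the wiring. By part (iii), which uses the invariant-interval argument of \citet[Theorem 6]{EKb}, bank-specific caps cost no less. The wiring can change the requirement by more than a factor of two only when cash is reused. Capacity then falls like $1/T$ until $T$ is of order $|w|/\Omega$. Further loans save at most a constant factor.

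\subsection{Preserving ordinary reserves}

\citet{EKb} requires support to leave a bank's baseline reserve target intact. At a zero usage price, his entitlement enters the best response as $t_i$ does in \eqref{eq:BR}, and the requirement is $t_i\le\nu_i\Delta_i$. Our upper bound survives this restriction when total obligations exceed interbank claims by enough.

\begin{proposition}[Pooling under the reserve mandate]\label{prop:mandate}
Suppose Assumption~\ref{ass:main} holds and $\pb_i>(1+\varepsilon_i)\zb_i$ for every bank. For every $K>4\amax\Omega$ there is a backstop of size at most $K$, and an impartial backstop of size at most $2K$, each of which satisfies $t_i(s)\le\nu_i\Delta_i(s)$ and is decisive for all $b\ge0$.
\end{proposition}

\section{Analytical Illustrations}\label{sec:examples}

Take $N\ge3$ banks with common $(\pb,\zb,\nu)$, a band of length $\beta>0$ and $b=0$. Write $\varepsilon=\beta/((1+\nu)\zb)$. In the \emph{ring}, each bank owes $\zb/2$ to each of its two neighbours. In the \emph{complete network}, it owes $\zb/(N-1)$ to every other bank. The two networks have the same bank-level totals and the same coexistence band.

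\begin{proposition}[Rewiring at fixed totals]\label{prop:examples}
In the ring,
\[
\Kd\le4\beta(1+\varepsilon^{-1/2}),\qquad K_1\ge N\beta/2 .
\]
In the complete network, $\Ku$ and every $K_T$ lie between $\lfloor(1-\varepsilon)N\rfloor\beta$ and $N\beta$. There the ratio $\Ku/((1+\nu)\Omega)$ has lower limit at least $4(1-\varepsilon^2)$ as $N\to\infty$.
\end{proposition}

Table~\ref{tab:example} uses the obligations and reserve sensitivity from the rewiring example of \citet{EKa}: $\pb=100$, $\zb=90$ and $\nu\simeq0.14317$. These give $\beta\simeq2.8851$ and $\varepsilon\simeq0.02804$. The condition of Proposition~\ref{prop:mandate} holds.

\begin{table}[htbp]\centering\small
\caption{Capacity needed to rule out every freeze among 1{,}000 banks with no spare cash}\label{tab:example}
\begin{tabular}{@{}lll@{}}\toprule
Instrument & Ring & Complete network\\\midrule
One-off injection & 1{,}442 to 2{,}886 & 2{,}801 to 2{,}886\\
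Bank-specific caps, summed & at least 1{,}442 & at least 2{,}801\\
Programme with 100 loans & at most 196 & 2{,}801 to 2{,}886\\
Impartial backstop under the reserve mandate & at most 161 & at least 2{,}801\\
Backstop with advances taken as given & at most 81 & 2{,}801 to 2{,}886\\\bottomrule
\end{tabular}
\par\vspace{3pt}{\footnotesize\emph{Notes:} Entries are proved bounds, rounded outwards. The last two bounds for the ring hold for every $N\ge3$.}
\end{table}

In the ring, a bank far behind the recovery front receives almost everything it is owed and can release its advance. In the complete network, every paying bank sends cash to every frozen bank. The lender must carry nearly the whole system before any part of it can stand alone.

\section{Conclusion}

The capacity of a decisive backstop is the highest cash gap on the best recovery path. In connected balanced networks with a latent complete freeze, common reserve sensitivity and no spare cash, this barrier is a cutwidth up to universal constants. No continuous rule achieves uniqueness with much less. Systems with identical bank-level totals can therefore need a bounded backstop or one that grows in proportion to their size.

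Two questions remain open. We do not know whether $\Ku(b)=V(b)$ in every network. We also have no comparable width formula when some banks damp shortfalls ($\beta_i<0$), or when imbalances make $\amax/\amin$ large. Theorem~\ref{thm:exact} covers those networks, but does not reduce their barrier to a cut problem.

\appendix
\numberwithin{equation}{section}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\section{Proofs}\label{app:proofs}

\subsection{Recovery paths and the exact formula}

We use one observation repeatedly. If $x\le x'\le B(x,t)$, then every $s$ on the segment from $x$ to $x'$ satisfies
\begin{equation}\label{eq:segment}
s\le B(x,t)\le B(s,t),\qquad\text{and hence}\qquad C(s)\le|t| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Lower bound.} Let $t$ be decisive with size $K$. By \eqref{eq:ell}, $\ell^k\le\ell^{k+1}\le B(\ell^k,t(\ell^k))$. The segments joining successive $\ell^k$, together with their limit $\one$, form a recovery path. On it $C\le K$, by \eqref{eq:segment} and $C(\one)=0$. Thus $V(b)\le\Kd(b)\le\Ki(b)$.

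\emph{A regular path.} Fix $K>V(b)$ and a recovery path $\gamma^0$ with $\sup_\theta C(\gamma^0(\theta))<K$. For $\zeta\in(0,1)$ put
\begin{equation}\label{eq:regular}
\gamma(\theta)=(1-\zeta+\zeta\theta)\gamma^0(\theta).
\end{equation}
This profile has the same support as $\gamma^0(\theta)$ and differs from it by at most $\zeta$ in each coordinate. Since each $r_i$ is affine, $\sup_\theta C(\gamma(\theta))<K$ for small $\zeta$.

Each $\gamma_i$ is zero on an interval $[0,\sigma_i]$, with $\sigma_i<1$, and strictly increasing on $[\sigma_i,1]$. Let $\tau_i:[0,1]\to[\sigma_i,1]$ be its continuous inverse there. For $\theta,x\in[0,1]$,
\begin{equation}\label{eq:inverse}
\gamma_i(\theta)\le x\quad\Longleftrightarrow\quad\theta\le\tau_i(x).
\end{equation}
Set $\gamma(\theta)=\one$ for $\theta>1$.

\emph{Advances along the path.} For $\eta,\delta>0$ and $\theta\in[0,1]$, define the continuous functions
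\[
q_i(\theta)=\clip\Bigl(\frac{\theta+2\delta-\sigma_i}{\delta}\Bigr)\bigl(r_i(\gamma(\theta))^++\eta\bigr).
\]
If $q_i(\theta)>0$, then $i\in\supp\gamma(\theta+2\delta)$. Therefore
\[
|q(\theta)|\le C(\gamma(\theta+2\delta))+N\eta+|r(\gamma(\theta))-r(\gamma(\theta+2\delta))| .
\]
By uniform continuity, we can choose $\eta$ and then $\delta$ so small that $|q(\theta)|\le K$ and $\gamma_i(\theta+\delta)\le\gamma_i(\theta)+\eta/\pb_i$ for all $\theta$ and $i$. If $\gamma_i(\theta+\delta)>0$, the clipped factor equals one, so $q_i(\theta)\ge r_i(\gamma(\theta))+\eta$. It follows that
\begin{equation}\label{eq:progress}
B(\gamma(\theta),q(\theta))\ge\gamma(\theta+\delta)\qquad(0\le\theta\le1).
\end{equation}

\emph{The rule.} Put $\tau(s)=\min_j\tau_j(s_j)$ and
\begin{equation}\label{eq:rule}
t_i(s)=\min\{q_i(\tau(s)),\ a_i\Delta_i(s)\}.
\end{equation}
This is a backstop of size at most $K$. Suppose $s\ge\gamma(\theta)$ with $\theta\le1$. By \eqref{eq:inverse}, $\tau(s)\ge\theta$ and $s\ge\gamma(\tau(s))$. If $t_i(s)=a_i\Delta_i(s)$, then $B_i(s,t(s))=1$ because $b_i\ge0$. Otherwise monotonicity and \eqref{eq:progress} give $B_i(s,t(s))\ge\gamma_i(\tau(s)+\delta)$. In both cases $B_i(s,t(s))\ge\gamma_i(\theta+\delta)$. By induction $\ell^k\ge\gamma(k\delta)$, so $\ell^k=\one$ once $k\delta\ge1$.

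\emph{The impartial rule.} In bank $i$'s advance \eqref{eq:rule}, replace $\tau(s)$ with $\tau_{-i}(s)=\min_{j\ne i}\tau_j(s_j)$. Then $\tau_{-i}(s)\ge\tau(s)$, and $s_j\ge\gamma_j(\tau_{-i}(s))$ for $j\ne i$. Since $B_i$ does not depend on $s_i$, the preceding argument still applies. If bank $j$ attains the minimum $\tau(s)$, then $\tau_{-i}(s)=\tau(s)$ for every $i\ne j$. Those banks receive at most $K$ in total, and bank $j$ receives at most $\min\{K,a_j\zb_j\}$. Let $K$ decrease to $V(b)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:connected}]
The theorem of \citet{Browder} states that if $X\subset\RR^N$ is nonempty, compact and convex and $F:[0,1]\times X\to X$ is continuous, then $\{(\theta,x):F(\theta,x)=x\}$ has a connected subset meeting both $\{0\}\times X$ and $\{1\}\times X$. Apply it to $F(\theta,s)=\theta B(s,t(s))$. The only fixed point at $\theta=0$ is $0$, and the only one at $\theta=1$ is $\one$. Every fixed point has $s\le B(s,t(s))$ and hence $C(s)\le K$. Project the connected set onto its second component.
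\end{proof}

\subsection{Cash gaps and cuts}

From now on Assumption~\ref{ass:main} holds. Put
\[
W=\diag(w),\qquad A=\diag(\lambda)\bigl(\diag(\zb)-L^\top\bigr).
\]
The matrix $A$ is irreducible, has nonpositive off-diagonal entries, and satisfies $A\one=0$ and $\one^\top A=0$. Since $w\ge0$ and $w\ne0$, the matrix $W+A$ is irreducibly diagonally dominant and has a nonnegative inverse. Conditioning on the first step of the walk gives $(W+A)P=W$. Consequently
\begin{equation}\label{eq:resolvent}
P=(W+A)^{-1}W,\qquad P\one=\one,\qquad w^\top(W+A)^{-1}=\one^\top .
\end{equation}
Both the row sums and the column sums of $G=WP$ are therefore given by $w$. In particular $G(S,\N\setminus S)=G(\N\setminus S,S)$.

Write $u=\one-s$ for the unpaid fractions. Then $(Au)_i=\lambda_i(\zb_iu_i-\Delta_i(s))$, and \eqref{eq:gap} and \eqref{eq:weights} give
\begin{equation}\label{eq:y}
r_i(s)=\alpha_iy_i(s)-b_i,\qquad\text{where}\quad y(s)=(W-A)u .
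\end{equation}

\begin{lemma}[From a cut to a cheap profile]\label{lem:upper}
Let $f\in[0,1]^N$ and $s=(\one-2Pf)^+$. Then
\begin{align}
y_i(s)&\le4(1-f_i)(Gf)_i&&\text{for }i\in\supp s,\label{eq:upper}\\
\Delta_i(s)&\le(1+\varepsilon_i)\zb_i(1-s_i)&&\text{for all }i.\label{eq:gentle}
\end{align}
\end{lemma}

\begin{proof}
Let $v=Pf$, so that $Av=W(f-v)$ and $u=\min\{\one,2v\}$. If $s_i>0$, then $v_i<\frac12$ and $u_i=2v_i$. Since $u\le2v$ and the off-diagonal entries of $A$ are nonpositive,
\[
(Au)_i\ge2(Av)_i=2w_i(f_i-v_i).
\]
Hence $y_i(s)\le4w_iv_i-2w_if_i\le4w_iv_i(1-f_i)$, which is \eqref{eq:upper}. The same display gives $(Au)_i\ge-w_iu_i$, which is \eqref{eq:gentle}. If $s_i=0$, then \eqref{eq:gentle} follows from $\Delta_i\le\zb_i$.
\end{proof}

\begin{lemma}[From a cheap profile to a cut]\label{lem:lower}
Let $S\cup Z=\N$ and let $s\in[0,1]^N$ vanish on $Z$. Then
\[
G(S,Z)\le2\sum_{i\in S}y_i(s)^+\le\frac2{\amin}\Bigl(|b|+\sum_{i\in S}r_i(s)^+\Bigr).
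\]
\end{lemma}

\begin{proof}
Put $x_i=y_i(s)^+$ for $i\in S$ and $x_i=0$ otherwise. For $i\in S$, \eqref{eq:y} gives $(Au)_i\ge w_iu_i-x_i$. For $i\notin S$ we have $u_i=1$, so $(Au)_i\ge0$. Summing these inequalities and using $\one^\top A=0$ gives
\[
\sum_{i\in S}w_iu_i\le|x| .
\]
They also give $Au\ge-x$. Since $u\ge\one_Z$, we have $(W+A)u\ge W\one_Z-x$, and so
\[
P\one_Z\le u+(W+A)^{-1}x .
\]
Multiply coordinate $i$ by $w_i$ and sum over $S$. By \eqref{eq:resolvent},
\[
G(S,Z)\le\sum_{i\in S}w_iu_i+w^\top(W+A)^{-1}x\le2|x| .
\]
The second inequality in the lemma follows from \eqref{eq:y}.
\end{proof}

The next lemma extracts a numbering of the banks from any affordable route to full payment, including one on which banks repeatedly stop paying.

\begin{lemma}[From a route to a numbering]\label{lem:route}
Let $0=s^0,s^1,\ldots,s^m=\one$ be profiles in $\{C\le K\}$. Suppose that for each $k$ either $s^k\le s^{k-1}$, or $s^{k-1}$ and $s^k$ lie in a connected subset of $\{C\le K\}$. Then $\Omega\le2(K+|b|)/\amin$.
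\end{lemma}

\begin{proof}
For a label vector $\xi\in\{0,1,2\}^N$ define
\[
H(\xi)=G(\{i:\xi_i\ge1\},\{j:\xi_j\le1\}).
\]
Call $\xi$ \emph{cheap} if $H(\xi)\le2(K+|b|)/\amin$. A step from $\xi$ to $\xi'$ is \emph{legal} if $|(\xi'-\xi)^+|\le1$. Thus arbitrary decreases are legal.

\emph{Step 1: a legal sequence of cheap labels leads from $0$ to $2\cdot\one$.} By Lemma~\ref{lem:lower}, $2\cdot\one_{\supp s^k}$ is cheap for each $k$. If $s^k\le s^{k-1}$, one legal step joins the corresponding labels.

Otherwise let $\Gamma\subseteq\{C\le K\}$ be connected and contain both profiles. For $S\subseteq\N$, let $\Gamma_S$ be the closure in $\Gamma$ of the set of its points with support exactly $S$. By continuity, every $s\in\Gamma_S$ vanishes outside $S$ and has $\sum_{i\in S}r_i(s)^+\le K$. The sets $\Gamma_S$ form a finite closed cover of a connected set. Hence $\supp s^{k-1}$ and $\supp s^k$ are linked by a finite chain of sets in which consecutive members $S,S'$ have $\Gamma_S\cap\Gamma_{S'}\ne\varnothing$.

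A point of this intersection vanishes outside $S\cap S'$. Apply Lemma~\ref{lem:lower} at that point to the pair $S'$ and $\N\setminus(S\cap S')$. Since $G(\cdot,\cdot)$ is nondecreasing in both sets, every label between $2\cdot\one_{S\cap S'}$ and $2\cdot\one_{S'}$ is cheap. We may therefore drop from $2\cdot\one_S$ to $2\cdot\one_{S\cap S'}$ and climb to $2\cdot\one_{S'}$ one unit at a time.

\emph{Step 2: the sequence can be taken nondecreasing.} This step is the argument of \citet{BS}, applied to labels. Write $\vee$ and $\wedge$ for the componentwise maximum and minimum. Each term of $H$ with $i\ne j$ is a nondecreasing function of $\xi_i$ times a nonincreasing function of $\xi_j$. Each term with $i=j$ depends on one coordinate. Hence
\begin{equation}\label{eq:submod}
H(\xi\vee\xi')+H(\xi\wedge\xi')\le H(\xi)+H(\xi').
\end{equation}
Among legal sequences of cheap labels $0=\xi^0,\ldots,\xi^n=2\cdot\one$ of the length found in Step~1, choose one that minimises $\sum_kH(\xi^k)$ and, subject to that, $\sum_k|\xi^k|$. We claim that $\xi^{k-1}\le\xi^k$ for every $k$. This is clear for $k=1$ and $k=n$, so let $1<k<n$.

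Replacing $\xi^k$ with $\xi^{k-1}\vee\xi^k$ keeps both adjacent steps legal. Minimality therefore gives $H(\xi^{k-1}\vee\xi^k)\ge H(\xi^k)$. By \eqref{eq:submod}, $H(\xi^{k-1}\wedge\xi^k)\le H(\xi^{k-1})$. Replacing $\xi^{k-1}$ with $\xi^{k-1}\wedge\xi^k$ also keeps both adjacent steps legal. Minimality now forces $\xi^{k-1}\wedge\xi^k=\xi^{k-1}$, as claimed.

\emph{Step 3: the numbering.} Each step now raises at most one label, by one unit. Number the banks in the order in which their labels first equal one. When this happens to bank $k$, banks $1,\ldots,k$ have labels at least one and banks $k,\ldots,N$ have labels at most one. So $G(\{1,\ldots,k\},\{k,\ldots,N\})$ is at most the value of $H$ at a cheap label.
\end{proof}

\subsection{The width bound and its consequences}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
The lower bound follows from Proposition~\ref{prop:connected} and Lemma~\ref{lem:route}. For the upper bound, number the banks to attain \eqref{eq:width} and define, for $\theta\in[0,1]$,
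\begin{equation}\label{eq:sweep}
f_i(\theta)=\clip(i-N\theta),\qquad\gamma^0(\theta)=(\one-2Pf(\theta))^+ .
\end{equation}
The vector $f$ decreases continuously from $\one$ to $0$, so $\gamma^0$ is a recovery path. If $k-1\le N\theta\le k$, then $f_i=0$ for $i<k$ and $f_i=1$ for $i>k$. Hence
\begin{equation}\label{eq:sweepcut}
(\one-f(\theta))^\top Gf(\theta)\le G(\{1,\ldots,k\},\{k,\ldots,N\})\le\Omega .
\end{equation}
By \eqref{eq:y} and \eqref{eq:upper}, $C(\gamma^0(\theta))\le4\amax\Omega$. Theorem~\ref{thm:exact} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cw}]
Here $\lambda=\one$. Let $S$ and $Z$ partition $\N$, and let $L(S,Z)$ be the amount that $S$ owes to $Z$. Balance gives $L(S,Z)=L(Z,S)$. Put $x=\one_Z-P\one_Z$. Then
\[
(W+A)x=A\one_Z,\qquad|A\one_Z|=2L(S,Z),\qquad|Wx|=2G(S,Z).
\]
By \eqref{eq:resolvent}, $W(W+A)^{-1}$ is nonnegative with unit column sums, so $G(S,Z)\le L(S,Z)$. In a numbering that attains $\cw(L)$, bank $k$ is owed at most $\cw(L)$ by earlier banks and at most $\cw(L)$ by later banks. Hence $w_k\le\zb_k\le2\cw(L)$ and
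\[
G(\{1,\ldots,k\},\{k,\ldots,N\})\le G(\{1,\ldots,k\},\{k+1,\ldots,N\})+w_k\le3\cw(L).
\]
For the other bound, column $j$ of $W+A$ has absolute sum $w_j+2\zb_j\le(1+2/\varepsilon)w_j$. Thus $L(S,Z)\le(1+2/\varepsilon)G(S,Z)$. Apply this to the initial segments of a numbering that attains $\Omega$.
\end{proof}

\paragraph{Approximating the best numbering.} In any numbering, let $g_k=G(\{1,\ldots,k\},\{k+1,\ldots,N\})$. This is half the corresponding cut of the undirected graph $G+G^\top$. The $k$th term in \eqref{eq:width} lies between $g_k$ and $g_k+w_k$. It is also at least $w_k$, because it equals $G(\{k,\ldots,N\},\{1,\ldots,k-1\})+G(\{k\},\{k,\ldots,N\})$. A numbering within a factor $\rho$ of the optimal cutwidth of $G+G^\top$ is therefore within a factor $\rho+1$ of $\Omega$.

\begin{proof}[Proof of Proposition~\ref{prop:mandate}]
It suffices to treat $b=0$. Apply the construction in the proof of Theorem~\ref{thm:exact} to the path \eqref{eq:sweep}, with $\nu_i\Delta_i$ in place of $a_i\Delta_i$ in \eqref{eq:rule}. The size bounds are unchanged.

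Inequality \eqref{eq:gentle} is affine in $s$ and holds at both $\gamma^0(\theta)$ and $0$. It therefore holds on the path $\gamma$ in \eqref{eq:regular}. For $\theta<1$ every $\gamma_i(\theta)$ is below one, so the hypothesis gives
\begin{equation}\label{eq:strict}
1-\Delta_i(\gamma(\theta))/\pb_i>\gamma_i(\theta).
\end{equation}
When the new cap binds, $B_i=\clip(1-\Delta_i/\pb_i)$. Under either version of the rule, $s\ge\gamma(\theta)$ therefore implies
\[
B_i(s,t(s))\ge\varphi_i(\theta):=\min\{\gamma_i(\theta+\delta),\ 1-\Delta_i(\gamma(\theta))/\pb_i\}.
\]
The function $\tau(\varphi(\theta))$ is continuous. By \eqref{eq:inverse} and \eqref{eq:strict}, it exceeds $\theta$ for $\theta<1$. The nondecreasing sequence $\theta_k=\tau(\ell^k)$ satisfies $\theta_{k+1}\ge\tau(\varphi(\theta_k))$, so its limit is one. Hence $\ell^k\ge\gamma(\theta_k)\to\one$.
\end{proof}

\subsection{Lending programmes}

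In the rest of the appendix $b=0$. The least equilibrium without advances is then $0$.

\begin{lemma}[Crossing part of a path with one loan]\label{lem:cross}
Let $\gamma$ be a recovery path, $\theta'\le\theta''$ and $\eta>0$. Suppose that $t_i\ge r_i(\gamma(\theta))+\eta$ whenever $\theta\in[\theta',\theta'']$ and $\gamma_i(\theta)>0$. Then every solution of $s=B(s,t)$ with $s\ge\gamma(\theta')$ has $s\ge\gamma(\theta'')$.
\end{lemma}

\begin{proof}
Let $\theta^*$ be the largest $\theta\le\theta''$ with $\gamma(\theta)\le s$, and suppose $\theta^*<\theta''$. Some bank $i$ has $s_i=\gamma_i(\theta^*)<\gamma_i(\theta)$ for all $\theta\in(\theta^*,\theta'']$. Thus $s_i<1$ and, by continuity, $t_i\ge r_i(\gamma(\theta^*))+\eta$. Then $B_i(s,t)\ge\clip(s_i+\eta/\pb_i)>s_i$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
(i) Consider a successful programme of size $K$. Every equilibrium it reaches has $C\le K$. After a loan, the segments between successive iterates and their limit form a connected subset of $\{C\le K\}$, by \eqref{eq:segment}. After a recall, the equilibrium weakly falls. Lemma~\ref{lem:route} gives the lower bound.

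For the upper bound use \eqref{eq:sweep}. Choose $0=\theta_0\le\cdots\le\theta_T=1$ such that $f^m=f(\theta_m)$ satisfies $w^\top f^m=(1-m/T)|w|$. For $\eta>0$ and $m=1,\ldots,T$, put
\[
t_i^m=4\alpha_i(1-f_i^m)(Gf^{m-1})_i+\eta .
\]
By \eqref{eq:sweepcut} and $\one^\top G=w^\top$,
\[
|t^m|\le4\amax\bigl[(\one-f^m)^\top Gf^m+w^\top(f^{m-1}-f^m)\bigr]+N\eta
\le4\amax\Bigl(\Omega+\frac{|w|}T\Bigr)+N\eta .
\]
The programme lends $t^1$, recalls to $t^1\wedge t^2$, lends up to $t^2$, and so on.

On $[\theta_{m-1},\theta_m]$ we have $f^m\le f(\theta)\le f^{m-1}$. By \eqref{eq:upper}, $t^m$ satisfies the hypothesis of Lemma~\ref{lem:cross} on that interval. So the $m$th loan takes any equilibrium above $\gamma^0(\theta_{m-1})$ to one above $\gamma^0(\theta_m)$. Both $t^m$ and $t^{m+1}$ satisfy \eqref{eq:support} at $\gamma^0(\theta_m)$, and so does their minimum. The recall therefore leaves payments above $\gamma^0(\theta_m)$. By induction the programme succeeds. Let $\eta$ decrease to zero.

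(ii) Take a successful programme of size $K$ with at most $T$ loans. Let $\bar t$ be the componentwise maximum of its advance vectors. Each coordinate attains its maximum just after a loan, so $|\bar t|\le TK$. By induction, every equilibrium of the programme lies below the least equilibrium under the constant advance $\bar t$. That equilibrium is therefore $\one$, and iteration of $B(\cdot,\bar t)$ from zero increases to $\one$.

Join these iterates by segments. By \eqref{eq:segment}, \eqref{eq:support} and \eqref{eq:y}, $y_i(s)\le\bar t_i/\alpha_i$ in the interior of every segment on which $s_i$ rises. Reciprocity makes $A$ symmetric, so $y$ is the gradient in $u$ of $\Psi(u)=\frac12u^\top(W-A)u$. Along the path $u$ falls from $\one$ to $0$. Hence
\[
\frac{|w|}2=\Psi(\one)-\Psi(0)=\sum_i\int y_i(s)\,ds_i\le\sum_i\frac{\bar t_i}{\alpha_i}\le\frac{TK}{\amin}.
\]
Averaging this bound with the lower bound in (i) gives the display in (ii).

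(iii) On the path $\gamma(\theta)=\theta\one$ we have $r_i=(1-\theta)\beta_i$. By Lemma~\ref{lem:cross}, the single loan $t_i=\beta_i+\eta$ succeeds for every $\eta>0$.

Now let a backstop $t$ make full payment unique. Put $\bar t_i=\max_st_i(s)$ and let $\bar s$ be the least equilibrium under the constant advance $\bar t$. The continuous map $s\mapsto B(s,t(s))$ sends the box $[0,\bar s]$ into itself. By Brouwer's theorem it has a fixed point there, so $\bar s=\one$. The single loan $\bar t$ succeeds, and $|\bar t|\ge K_1$.
\end{proof}

\subsection{The ring and the complete network}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
In both networks $\alpha_i=1+\nu$ and $w_i=\varepsilon\zb$, so $(1+\nu)\varepsilon\zb=\beta$.

\emph{The ring.} The walk takes a geometric number of steps with mean $1/\varepsilon$. Its signed displacement $D$ therefore has $\mathbb E D^2=1/\varepsilon$. Number the banks around the ring. A shift by $D$ moves at most $|D|$ members of $\{1,\ldots,k\}$ out of that set. Hence
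\[
\Omega\le\varepsilon\zb\,(\mathbb E|D|+1)\le\varepsilon\zb\,(\varepsilon^{-1/2}+1).
\]
Theorems~\ref{thm:width} and~\ref{thm:rounds}(ii) give the two claims.

\emph{The complete network.} A successful single loan is also a constant backstop with a unique equilibrium. The upper bounds therefore follow from Theorem~\ref{thm:rounds}(iii).

Let $m=\lfloor(1-\varepsilon)N\rfloor<N$. A backstop of size $K$ with a unique equilibrium gives a connected set $\Gamma\subseteq\{C\le K\}$ containing a profile with at most $m$ payers and one with more than $m$. So does a successful programme of size $K$: take the first loan after which more than $m$ banks pay.

The profiles with more than $m$ payers form a nonempty, proper and relatively open subset of $\Gamma$, which cannot be closed. Some $s\in\Gamma$ with at most $m$ payers is therefore a limit of points of $\Gamma$ with a common support $S'$ of size above $m$. Then $\supp s\subseteq S'$ and $\sum_{i\in S'}r_i(s)^+\le K$. Choose a set $S$ of size $m$ between $\supp s$ and $S'$. Since $\one^\top A=0$ and $u=1$ outside $S$,
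\[
\frac K{1+\nu}\ge\sum_{i\in S}y_i(s)
=\sum_{i\in S}w_iu_i+\sum_{i\notin S}(Au)_i
=\zb\sum_{j\in S}\Bigl[\varepsilon u_j+\frac{N-m}{N-1}(1-u_j)\Bigr]\ge m\varepsilon\zb .
\]
Thus $K\ge m\beta$.

Finally, \eqref{eq:resolvent} gives $P=\mu I+(1-\mu)\one\one^\top/N$ with $\mu=\varepsilon/(\varepsilon+N/(N-1))$. Hence
\[
\Omega=\varepsilon\zb\max_k\Bigl[\mu+(1-\mu)\frac{k(N-k+1)}N\Bigr],
\qquad
\frac{(1+\nu)\Omega}{N\beta}\longrightarrow\frac1{4(1+\varepsilon)} .
\]
Together with $\Ku\ge m\beta$, this gives the stated lower limit. Letting $\varepsilon$ decrease to zero shows that the constant four in \eqref{eq:law} is best possible.
\end{proof}

\end{document}
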